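# Guaranteed Bounds on the Expected Value of a Network Recourse Function from Quasi-Polynomially Many Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We bound the expected cost of a minimum cost flow problem in which $n$ links have independent random capacities. The network and the positions of these links are arbitrary. Suppose that the problem is feasible at reference capacities $\ell$, and that the excesses of the capacities over $\ell$ either all have increasing failure rate or each vary within a fixed ratio. For every fixed $\varepsilon>0$, we construct deterministically $\exp(\log^{O(1)}n)$ scenarios, independent of the network, that give guaranteed upper and lower bounds with error at most $\varepsilon$ times the expected saving over $\ell$. The proof replaces the sign condition of Donohue and Birge by a size condition that every network satisfies. After smoothing to a fixed relative accuracy, the second derivatives of the saving in the logarithms of the capacities have absolute sum $O(\log^2 n)$ times the saving. This order is sharp.

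**Keywords:** Upper Bound, Network Recourse, Stochastic Link Capacities, Electrical Flow, Approximation for Stochastic Programming

## 1 Introduction

Let $f(x)$ be the optimal cost of a network flow problem as a function of $n$ link capacities, and let these capacities form a random vector $X$ with independent components. Many stochastic programs require $E[f(X)]$. Sampling estimates it with high probability, but bounds that hold with certainty are harder to obtain. Jensen's inequality uses one evaluation of $f$ and the Edmundson-Madansky inequality [13] uses $2^n$, and neither reaches a prescribed accuracy. Partitioning the support [12] does, at a cost that can be exponential in $n$. For general monotone functions, and for general convex functions, an exponential cost is unavoidable [11].

Cheaper bounds therefore use the structure of $f$. Wallace [17] and Birge and Wallace [2] gave separable upper bounds, and Narum, Maggioni and Wallace [15] survey later work. Donohue and Birge [6] showed that two evaluations give an upper bound when a non-increasing convex $f$ has convex marginal return functions, that is, when it is supermodular. Their bound makes all the capacities perfectly correlated, and its refinements need not converge to $E[f(X)]$. For nonnegative submodular set functions under the uniform distribution, Adamczyk, Ueltzen and Vondrák [1] recently obtained any fixed relative accuracy with polynomially many evaluations. Both results need all pairs of variables to interact with the same sign. In a network this holds for links with a common tail, but links in series have the opposite sign, and in general the sign depends on the data (see Gale and Politof [8]). We know of no deterministic method of subexponential cost that reaches a prescribed accuracy on arbitrary networks.

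In this paper, we give such a method for two broad classes of distributions. Let $\ell$ be a capacity vector at which the problem is feasible, with $X_i>\ell_i$. Suppose that every $X_i$ has increasing failure rate, or that every $X_i-\ell_i$ has an arbitrary distribution within a fixed ratio $\kappa$. Theorem 2.4 gives a convex combination $\mathbf{UB}$ of $\exp\big((\kappa\varepsilon^{-1}\ln 2n)^{O(1)}\big)$ values of $f$, with $\kappa=1$ in the first case, such that

$$E[f(X)]\ \le\ \mathbf{UB}\ \le\ E[f(X)]+\varepsilon\big(f(\ell)-E[f(X)]\big). \tag{1}$$

The same points and weights work for every network, of any size. In particular, under either hypothesis with $\ell=0$, an expected maximum flow is determined to relative error $\varepsilon$. For two-stage vehicle allocation we obtain an additive guarantee with arbitrary independent demands.

The main step is Theorem 2.1. It shows that the interactions among the capacities, whatever their signs, have polylogarithmic total size after smoothing. The reason is that the Hessian of a suitably smoothed flow problem is governed by an electrical network, where a localization theorem of Schild, Rao and Srivastava [16], sharpened by Gurel-Gurevich, Nachmias and Sachdeva [9], applies. It follows that weak Gaussian correlations hardly change the expected saving. The single common factor of Donohue and Birge can then be replaced by polylogarithmically many factors, at an arbitrarily small loss.

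The tools used after Theorem 2.1 have precedents. Gaussian interpolation against a smoothed optimum is used by Chatterjee [4]. Reducing a Gaussian vector to low dimension and then discretizing it is used by Meka [14] and in [1]. Absolute sums of second-order coefficients are used for derandomization by Chattopadhyay, Hatami, Lovett and Tal [5].

## 2 Development of the Bounds

Let $A$ be the node-link incidence matrix of a directed network whose links $1,\dots,n$ have variable capacities, and let

$$f(x)=\min\{c^Ty:\ Ay=b,\quad 0\le y_i\le x_i\ (i\le n),\quad 0\le y_e\le u_e\ (e>n)\}.$$

The costs may have either sign. We take the $u_e$ to be finite. Since our scenarios will not depend on $u$, (1) extends to unlimited links by monotone convergence whenever $f(\ell)$ remains finite.

Fix $\ell\ge0$ with $f(\ell)$ finite. We call

$$s(v)\equiv f(\ell)-f(\ell+v),\qquad v\ge 0,$$

a *network savings function*. It is concave and non-decreasing, and $s(0)=0$. Hence $s(tv)\le t\,s(v)$ for $t\ge1$. If $s$ vanishes identically, then (1) is trivial. Otherwise $s$ is positive on the open orthant, which we assume from now on. Writing $e^\theta=(e^{\theta_1},\dots,e^{\theta_n})$, we have

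$$|\ln s(e^\theta)-\ln s(e^{\theta'})|\le\|\theta-\theta'\|_\infty. \tag{2}$$

Throughout, $\Lambda\equiv1+\ln(2n)$, and $\Phi$ and $\varphi$ are the standard normal distribution function and density.

The following property takes the place of convex marginal return functions.

**Definition:** A function $s$ has *$(\delta,K)$-bounded cross returns* if there is a smooth function $G:\mathbb R^n\to(0,\infty)$ such that, for all $\theta$,

$$|\ln G(\theta)-\ln s(e^\theta)|\le\delta,\qquad \sum_i|\partial_iG(\theta)|\le G(\theta),\qquad \sum_{i,j}|\partial_i\partial_jG(\theta)|\le K\,G(\theta).$$

To establish it for networks we need the localization theorem of [16, 9], in a form that counts only the links under consideration. The heat-flow proof is essentially that of [9] and is included for completeness.

**Lemma 2.1** *Let $B$ be the node-link incidence matrix of a network and let $R$ be a positive diagonal matrix. Put $\Delta=BR^{-1}B^T$ and $\Pi=R^{-1/2}B^T\Delta^{+}BR^{-1/2}$. If $a\ge0$ has at most $n$ nonzero entries, then*

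$$\sum_{e,e'}a_ea_{e'}|\Pi_{ee'}|\le 2\ln(2n)\sum_ea_e^2 .$$

**Proof:** Since $\Pi$ is block diagonal over components, assume that the network is connected. First let $a$ be any strictly positive vector with $\sum a_e^2=1$. Define a probability vector $\nu$ on the nodes by giving mass $a_e^2/2$ to each end of each link $e$.

Let $W=\operatorname{diag}(\nu)$ and $H_t=\exp(-tW^{-1}\Delta)W^{-1}$. This matrix is symmetric, it has positive entries for $t>0$, and $H_{2t}=H_tWH_t$. Its column $h_t^j$ satisfies $\nu^Th^j_t=1$ and tends to the all-ones vector. For columns $B_e,B_{e'}$ of $B$,

$$B_e^T\Delta^+B_{e'}=\int_0^\infty B_e^TH_tB_{e'}\,dt=2\sum_j\nu_j\int_0^\infty(B_e^Th^j_t)(B_{e'}^Th^j_t)\,dt .$$

The sum to be bounded is therefore at most

$$2\sum_j\nu_j\int_0^\infty\Big(\sum_ea_eR_e^{-1/2}|B_e^Th_t^j|\Big)^2dt .$$

For positive $\alpha,\alpha'$ we have $(\alpha-\alpha')^2\le\frac12(\alpha+\alpha')(\alpha-\alpha')(\ln\alpha-\ln\alpha')$. By this and the Cauchy-Schwarz inequality, the integrand is at most, with $h=h^j_t$,

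$$(\nu^Th)\,(\ln h)^T\Delta h=-\frac{d}{dt}\sum_k\nu_kh(k)\ln h(k).$$

This integrates to $\ln(1/\nu_j)$, so the sum is at most $2\sum_j\nu_j\ln(1/\nu_j)$. By continuity the same holds for unit vectors $a\ge0$. If $a$ has at most $n$ nonzero entries, then $\nu$ has at most $2n$, and its entropy is at most $\ln(2n)$. $\square$

**Theorem 2.1** *For $0<\delta\le\Lambda$, every network savings function has $(\delta,\,8\Lambda^2/\delta)$-bounded cross returns.*

**Proof:** Split each link $i\le n$ into parallel links of capacities $\ell_i$ and $v_i$, and pass to the residual network of a flow that is optimal at $v=0$. With new data $B,r,u$, this gives

$$s(v)=\max\{r^Ty:\ By=0,\quad 0\le y_i\le v_i\ (i\le n),\quad 0\le y_e\le u_e\ (e>n)\}. \tag{3}$$

Delete the links with $u_e=0$, and then those on no directed cycle. This does not change $s$. Deleted indices are omitted from the sums below, and $m$ is the number of remaining links.

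Let $\beta=2\Lambda/\delta\ge2$ and $w_i=(y_ie^{-\theta_i})^\beta$. We replace the variable capacities by a penalty and define

$$J(\theta)=\sup\Big\{\ln(r^Ty)-\frac1\beta\sum_{i\le n}w_i:\ By=0,\ y\ge0,\ y_e\le u_e\ (e>n),\ r^Ty>0\Big\}.$$

Given such a $y$, let $t=\max\{1,\max_iy_ie^{-\theta_i}\}$. Then $y/t$ is feasible in (3) for $v=e^\theta$, and the penalty is at least $\ln t$. Thus $J(\theta)\le\ln s(e^\theta)$. In the other direction, an optimal solution of (3) multiplied by $n^{-1/\beta}$ has $\sum w_i\le1$. Hence

$$\ln s(e^\theta)-\delta/2\ \le\ J(\theta)\ \le\ \ln s(e^\theta). \tag{4}$$

To differentiate, we add a barrier. For $\mu>0$, let $J_\mu(\theta)$ be the maximum over $By=0$ of

$$\Psi(y,\theta)=\ln(r^Ty)-\frac1\beta\sum_{i\le n}w_i+\mu\sum_e\ln y_e+\mu\sum_{e>n}\ln(u_e-y_e).$$

The domain is nonempty, because every link lies on a directed cycle and some cycle has positive profit. The function $\Psi$ has a negative definite Hessian in $y$, and it tends to $-\infty$ at the boundary and at infinity. So the maximizer is unique, and it is smooth in $\theta$ by the implicit function theorem. From now on $y$ and $w$ refer to this maximizer.

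The envelope formula gives $\partial_iJ_\mu=w_i$. Stationarity of $\Psi(ty,\theta)$ at $t=1$ gives

$$\sum_iw_i=1+\mu m-\mu\sum_{e>n}\frac{y_e}{u_e-y_e}\le1+\mu m. \tag{5}$$

The second derivatives of $\Psi$ are

$$\Psi_{\theta_i\theta_i}=-\beta w_i,\qquad \Psi_{\theta_iy_i}=\beta w_i/y_i,\qquad -\Psi_{yy}=R+\hat r\hat r^T,$$

and all others vanish. Here $\hat r=r/(r^Ty)$, and $R$ is a positive diagonal matrix with $R_i=((\beta-1)w_i+\mu)/y_i^2$ for $i\le n$. If the columns of $Y$ form a basis of $\ker B$, implicit differentiation gives

$$\nabla^2J_\mu=\Psi_{\theta\theta}+\Psi_{\theta y}\,Y\big(Y^T(R+\hat r\hat r^T)Y\big)^{-1}Y^T\,\Psi_{y\theta}.$$

Let $\Pi$ be as in Lemma 2.1. Then $I-\Pi$ is the orthogonal projection onto $R^{1/2}\ker B$. With $\omega=(I-\Pi)R^{-1/2}\hat r$, the Sherman-Morrison formula gives

$$Y\big(Y^T(R+\hat r\hat r^T)Y\big)^{-1}Y^T=R^{-1/2}\Big(I-\Pi-\frac{\omega\omega^T}{1+\|\omega\|_2^2}\Big)R^{-1/2}.$$

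Put $a_i=\beta w_i/(y_i\sqrt{R_i})$ for $i\le n$, and $a_e=0$ for the other links. We obtain

$$\partial_i\partial_jJ_\mu=(a_i^2-\beta w_i)\,1_{\{i=j\}}-a_ia_j\Pi_{ij}-\frac{a_i\omega_i\,a_j\omega_j}{1+\|\omega\|_2^2}. \tag{6}$$

Note that $a_i^2\le\beta^2w_i/(\beta-1)\le2\beta w_i$. Sum the absolute values of the three terms in (6) over $i$ and $j$. The first contributes at most $\beta\sum w_i$. The second contributes at most $2\ln(2n)\sum a_i^2$, by Lemma 2.1. The third contributes at most $\sum a_i^2$, by the Cauchy-Schwarz inequality. With (5),

$$\sum_{i,j}|\partial_i\partial_jJ_\mu|\le\beta(4\Lambda-1)(1+\mu m). \tag{7}$$

Now let $\mu\to0$. For fixed $\theta$, (5) keeps the maximizers bounded, so $\limsup J_\mu\le J$. The supremum defining $J$ is approached by strictly feasible points, so $\liminf J_\mu\ge J$. By (5), the $J_\mu$ are uniformly Lipschitz, and the convergence is locally uniform.

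Let $\hat J$ be the convolution of $J$ with a smooth probability density supported in $[-\delta/2,\delta/2]^n$. The corresponding convolutions of the $J_\mu$ converge to $\hat J$ together with their derivatives. Therefore (5) and (7) give

$$\sum_i|\partial_i\hat J|\le1,\qquad \sum_{i,j}|\partial_i\partial_j\hat J|\le\beta(4\Lambda-1),$$

while (2) and (4) give $|\hat J(\theta)-\ln s(e^\theta)|\le\delta$. The function $G=\exp\hat J$ satisfies the definition, since $\beta(4\Lambda-1)+1\le4\beta\Lambda=8\Lambda^2/\delta$. $\square$

Donohue and Birge use the sign of the mixed derivatives to determine the direction in which correlation moves the expected cost. Their size determines how far it can move. Given functions $\theta_i:\mathbb R\to\mathbb R$, write $\theta(z)=(\theta_1(z_1),\dots,\theta_n(z_n))$.

**Theorem 2.2** *Let each $\theta_i$ be $\lambda$-Lipschitz. Let $Z$ and $Z'$ be centered Gaussian vectors whose covariance matrices $\Sigma,\Sigma'$ have the same diagonal and satisfy $|\Sigma_{ij}-\Sigma'_{ij}|\le\rho$, where $2\lambda^2\rho\le1$. Then, for every network savings function,*

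$$\big|\ln E[s(e^{\theta(Z)})]-\ln E[s(e^{\theta(Z')})]\big|\le6\lambda\Lambda\sqrt\rho .$$

**Proof:** Assume $\lambda,\rho>0$, since otherwise there is nothing to prove. By (2) and mollification, we may take the $\theta_i$ smooth with bounded second derivatives. Let $G$ be given by Theorem 2.1, and let $\Gamma(z)=G(\theta(z))$. This function and its first two derivatives grow at most exponentially.

Take $Z$ and $Z'$ independent. Put $Z_t=\sqrt{1-t}\,Z+\sqrt t\,Z'$ and $\gamma(t)=E[\Gamma(Z_t)]$. Gaussian integration by parts gives

$$\gamma'(t)=\frac12\sum_{i\ne j}(\Sigma'_{ij}-\Sigma_{ij})\,E[\partial_i\partial_j\Gamma(Z_t)].$$

For $i\ne j$ we have $|\partial_i\partial_j\Gamma|\le\lambda^2|\partial_i\partial_jG|$. Thus $|\gamma'|\le4\rho\lambda^2\Lambda^2\delta^{-1}\gamma$, and the quantity to be bounded is at most

$$2\delta+4\rho\lambda^2\Lambda^2/\delta. \tag{8}$$

Choose $\delta=\lambda\Lambda\sqrt{2\rho}\le\Lambda$. $\square$

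Independent capacities can now be replaced by capacities driven by a few common factors. In the rest of this section, $Z$ is standard normal in $\mathbb R^n$.

**Theorem 2.3** *Let each $\theta_i$ be $\lambda$-Lipschitz, where $\lambda\ge1$, and let $0<\varepsilon\le1$. From these data alone one can construct points $v^1,\dots,v^N$ and weights $p_k>0$ with $\sum p_k\le1$ such that, for every network savings function,*

$$e^{-\varepsilon}E[s(e^{\theta(Z)})]\ \le\ \sum_{k=1}^Np_k\,s(v^k)\ \le\ E[s(e^{\theta(Z)})].$$

*Here $\ln N=O(D\ln D)$ with $D=O(\lambda^4\Lambda^5\varepsilon^{-4})$. The construction is deterministic and takes $N(nD)^{O(1)}$ arithmetic operations and evaluations of $\Phi$, the $\theta_i$ and elementary functions.*

**Proof:** Let $\rho=(\varepsilon/(24\lambda\Lambda))^2$ and $D=\lceil2\rho^{-2}\ln(2n)\rceil$. Choose unit vectors $g_1,\dots,g_n\in\{\pm D^{-1/2}\}^D$ one at a time, so that $|g_i^Tg_j|\le\rho$ for $i\neq j$. Enumeration always finds the next one. Indeed, by Hoeffding's inequality each earlier vector excludes a fraction at most $2e^{-D\rho^2/2}\le1/n$ of the candidates.

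For $\xi\in\mathbb R^D$, put

$$v_i(\xi)=\exp\theta_i(g_i^T\xi),\qquad H(\xi)=s(v(\xi)).$$

Let $\Xi$ be standard normal in $\mathbb R^D$. Write $\bar H=E[H(\Xi)]$ and $\bar s=E[s(e^{\theta(Z)})]$. Theorem 2.2, with $Z'_i=g_i^T\Xi$, gives

$$e^{-\varepsilon/4}\bar s\le\bar H\le e^{\varepsilon/4}\bar s. \tag{9}$$

By (2), $\ln H$ is $\lambda$-Lipschitz in the Euclidean norm. Gaussian concentration [3] states that $E[e^{t(\psi-E\psi)}]\le e^{t^2\lambda^2/2}$ for every $\lambda$-Lipschitz function $\psi$ of $\Xi$. Taking $t=2$ and using Jensen's inequality, we get $E[H(\Xi)^2]^{1/2}\le e^{\lambda^2}\bar H$.

Let $C=[-\tau,\tau]^D$, where $\tau^2=4\lambda^2+2\ln(2D)+4\ln(8/\varepsilon)$. Since $P\{\Xi\notin C\}\le2De^{-\tau^2/2}$, the Cauchy-Schwarz inequality gives

$$E[H(\Xi)1_{\{\Xi\notin C\}}]\le(\varepsilon/8)\bar H. \tag{10}$$

Divide $C$ into $N=\lceil8\tau\lambda\sqrt D/\varepsilon\rceil^D$ equal cubes, with centers $\xi^k$ and normal probabilities $\pi_k$. On each cube, $\ln H$ is within $\varepsilon/8$ of its value at the center. Combining this with (9), (10) and $1-\varepsilon/8\ge e^{-\varepsilon/4}$ yields

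$$e^{-5\varepsilon/8}\bar s\le\sum_k\pi_kH(\xi^k)\le e^{3\varepsilon/8}\bar s .$$

Take $v^k=v(\xi^k)$ and $p_k=e^{-3\varepsilon/8}\pi_k$. Since $\tau$, $\lambda$ and $1/\varepsilon$ are $O(D)$, we have $\ln N=O(D\ln D)$. Since $N\ge2^D$, the enumeration fits within the stated cost. $\square$

Theorem 2.3 applies directly when the $X_i-\ell_i$ are lognormal. To treat other distributions, let $F_i$ be the distribution function of $X_i$ and define

$$q_i(z)=F_i^{-1}(\Phi(z))-\ell_i,\qquad h(z)=s(q_1(z_1),\dots,q_n(z_n)),\qquad S(t)=E[h(Z+t\mathbf 1)].$$

Then $S(0)=f(\ell)-E[f(X)]$ is the expected saving. The function $S(-\eta)$ is the expected saving after all quantiles have been shifted slightly downward.

**Lemma 2.2** *Let the $X_i$ be independent, with $X_i\in[x_i^L,x_i^H]$ and $0<x_i^H-\ell_i\le\kappa(x_i^L-\ell_i)$. For $\eta>0$, Theorem 2.3 with $\lambda=\max\{1,\eta^{-1}\ln\kappa\}$ gives points and weights such that*

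$$e^{-\varepsilon}S(-\eta)\le\sum_kp_k\,s(v^k)\le S(0).$$

**Proof:** The function $\theta_i(z)=\eta^{-1}\int_{z-\eta}^z\ln q_i(t)\,dt$ is $\lambda$-Lipschitz, and $q_i(z-\eta)\le e^{\theta_i(z)}\le q_i(z)$. The result follows because $s$ is non-decreasing. $\square$

We will also need the slope of $S$. When $h$ is bounded, differentiating the normal density gives $S'(t)=\sum_iE[Z_i\,h(Z+t\mathbf 1)]$. If $h_i$ is a bounded function that does not depend on $z_i$, then subtracting it from $h$ leaves the $i$th term unchanged. Hence

$$S'(t)\le E\Big[\|Z\|_\infty\sum_i|h-h_i|(Z+t\mathbf 1)\Big]. \tag{11}$$

Recall that $X_i$ has *increasing failure rate* if $-\ln(1-F_i)$ is convex. This includes every log-concave density, such as the uniform, triangular, exponential and truncated normal densities.

**Theorem 2.4** *Let $X_1,\dots,X_n$ be independent, let $\ell\ge0$, and let $0<\varepsilon<1$. Suppose that one of the following holds.*

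*(a) Every $X_i$ has increasing failure rate, and $X_i>\ell_i$ almost surely.*

*(b) Every $X_i$ lies in an interval $[x_i^L,x_i^H]$ with $0<x_i^H-\ell_i\le\kappa(x_i^L-\ell_i)$.*

*Then one can construct deterministically, without reference to the network, points $x^1,\dots,x^N$ and probabilities $p_0,\dots,p_N$ with the following property. For every network with $f(\ell)$ finite, the quantities*

$$\mathbf{UB}\equiv p_0f(\ell)+\sum_{k=1}^Np_kf(x^k),\qquad \mathbf{LB}\equiv\frac{\mathbf{UB}-\varepsilon f(\ell)}{1-\varepsilon}$$

*satisfy*

$$\mathbf{LB}\ \le\ E[f(X)]\ \le\ \mathbf{UB}\ \le\ E[f(X)]+\varepsilon\big(f(\ell)-E[f(X)]\big).$$

*We have $\ln N=\tilde O(\Lambda^7\varepsilon^{-4})$ in case (a) and $\ln N=\tilde O(\kappa^4\Lambda^7\varepsilon^{-8})$ in case (b). Here $\tilde O$ hides a fixed power of $\ln(2\Lambda/\varepsilon)$ and, in case (b), of $\ln(2\kappa)$.*

**Proof:** The first inequality is a rearrangement of the last. Setting $x^k=\ell+v^k$ and $p_0=1-\sum_{k\ge1}p_k$, it is enough to obtain

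$$(1-\varepsilon)S(0)\le\sum_{k\ge1}p_k\,s(v^k)\le S(0). \tag{12}$$

*Case (a).* The function $\psi_i(t)=F_i^{-1}(1-e^{-t})-\ell_i$ is positive, non-decreasing and concave on $(0,\infty)$. Therefore $\ln\psi_i$ is 1-Lipschitz as a function of $\ln t$. Also $q_i(z)=\psi_i(\mathcal E(z))$, where $\mathcal E(z)=-\ln(1-\Phi(z))$, and

$$(\ln\mathcal E)'=\frac{\varphi}{(1-\Phi)\,\mathcal E}.$$

We use the standard bound $\varphi(z)\le(1+|z|)\Phi(-|z|)$. For $z\ge0$ we have $\mathcal E(z)\ge\ln2+z^2/2$, so $(\ln\mathcal E)'\le2$. For $z<0$ we have $\mathcal E\ge\Phi$ and $1-\Phi\ge1/2$, so $(\ln\mathcal E)'\le2(1+|z|)$.

Let $\tau=\sqrt{2\ln(2n/\varepsilon)}$. The functions $\theta_i(z)=\ln q_i(\max\{z,-\tau\})$ are then $2(1+\tau)$-Lipschitz. Put $\bar s=E[s(e^{\theta(Z)})]$, and let $\mathcal A$ be the event that all $Z_i\ge-\tau$. By Harris's inequality [10], non-decreasing functions of independent variables are nonnegatively correlated. Thus

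$$\bar s\ \ge\ S(0)\ \ge\ E[s(e^{\theta(Z)})1_{\mathcal A}]\ \ge\ P(\mathcal A)\,\bar s\ \ge\ (1-\varepsilon/4)\,\bar s .$$

Apply Theorem 2.3 with accuracy $\varepsilon/2$, and multiply its weights by $1-\varepsilon/4$. This gives (12).

*Case (b).* Let $h_i$ be the value of $h$ when the $i$th argument of $s$ is raised to $x_i^H-\ell_i$. At the point $v=(q_1(z_1),\dots,q_n(z_n))$, take a supergradient $\zeta\ge0$ of $s$. Concavity gives

$$0\le h_i-h\le\kappa\,\zeta_iv_i,\qquad \zeta^Tv\le s(v)-s(0)=h.$$

By (11), therefore, $S'(t)\le\kappa E[\|Z\|_\infty h(Z+t\mathbf 1)]$.

The values of $h$ lie between $s(x^L-\ell)$ and $\kappa s(x^L-\ell)$, so $h\le\kappa S(t)$ everywhere. Let $\tau=\sqrt{2\ln(2\kappa n)}$. Since $E[(\|Z\|_\infty-\tau)^+]\le ne^{-\tau^2/2}\le1/\kappa$, we obtain

$$S'(t)\le\kappa(\tau+1)S(t).$$

For $\eta=\varepsilon/(2\kappa(\tau+1))$, it follows that $S(-\eta)\ge e^{-\varepsilon/2}S(0)$. Lemma 2.2 with accuracy $\varepsilon/2$ now gives (12).

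In both cases, the bound on $N$ follows by substituting the value of $\lambda$ in Theorem 2.3. $\square$

Note that $\mathbf{UB}$ has the same form as the Edmundson-Madansky and Donohue-Birge bounds: it is the expectation of $f$ under a fixed discrete distribution. It can therefore replace the expected recourse in a two-stage program whose first-stage decisions set the supplies and the nonrandom capacities, provided $f(\ell)$ is finite for every such decision. By (1), a minimizer of the resulting program has true cost at most the optimal cost plus $\varepsilon$ times the expected saving at a true optimum.

The network example in [6] satisfies hypothesis (b) with $\ell=0$ and $\kappa=3$.

## 3 Example Networks

We give two examples. The first shows that Theorems 2.1 and 2.2 are sharp up to constant factors. The second treats vehicle allocation, where the random capacities may be zero with positive probability.

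**Example #1:** Let $\mathcal N_0$ be a single link. Let $\mathcal N_k$ consist of two blocks in series, each made of 100 copies of $\mathcal N_{k-1}$ in parallel. Then $\mathcal N_k$ has $n=200^k$ links. Its maximum flow is a network savings function with $\ell=0$: give cost $-1$ to the links leaving the source, and identify the source with the sink.

Let $0<\sigma\le1/2$ and $\rho=\sigma^2$. Start from unit capacities and introduce independent lognormal multipliers $e^{\sigma\xi}$, with $\xi$ standard normal, at every level of the construction. In the first model, each of the two blocks receives one multiplier. In the second, each of the 200 copies receives its own. The logarithms of the capacities have the same variances in the two models, and their covariances differ by $0$ or $\rho$. Let $M_k$ and $M_k'$ be the two maximum flows.

In the first model, conditioning on the two top multipliers and applying Jensen's inequality gives

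$$\frac{E[M_k]}{100\,E[M_{k-1}]}\le E[e^{\sigma\min\{\xi_1,\xi_2\}}]=2e^{\rho/2}\Phi(-\sigma/\sqrt2)\le e^{\rho/2}(1-\sigma/2).$$

In the second model, suppose that the squared coefficient of variation of $M'_{k-1}$ is at most $\rho$, as it is for $k=1$. The capacities $C_1,C_2$ of the two blocks are independent and identically distributed. Their squared coefficient of variation is at most $((1+\rho)e^\rho-1)/100\le3\rho/100$. Hence

$$E[M'_k]=E[C_1]-\tfrac12E|C_1-C_2|\ge100\,e^{\rho/2}E[M'_{k-1}]\,(1-\sigma/8).$$

Since $\operatorname{Var}(M_k')\le2\operatorname{Var}(C_1)$, the squared coefficient of variation of $M_k'$ is again at most $\rho$. As $(1-\sigma/8)/(1-\sigma/2)\ge e^{\sigma/4}$, induction yields

$$\ln E[M_k']-\ln E[M_k]\ \ge\ \frac{k\sigma}{4}=\frac{\sqrt\rho\,\ln n}{4\ln200}.$$

This matches Theorem 2.2.

Now suppose that this maximum flow function has $(\delta,K)$-bounded cross returns, where $\delta\le1$ and $k\ge24$. The argument leading to (8) bounds the left side above by $2\delta+\rho K/2$. Taking $\sigma=12\delta/k$ gives $K\ge k^2/(72\delta)$, which matches Theorem 2.1.

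**Example #2:** Consider $M$ vehicles moving through an acyclic time-space network in which every path has at most $T$ links. Link $i\le n$ is a loaded move, and its capacity $X_i\ge0$ is the number of loads offered. Parallel to it is an empty move of capacity $M$, whose unit cost is greater by $d_i\in[0,d]$. Assume that the problem is feasible without loads, and take $\ell=0$. As in [6], the flows are chosen after $X$ is observed. The demands $X_i$ are independent and otherwise arbitrary.

Let $Q=MTd$ and $0<\varepsilon<1$. Every feasible flow satisfies $\sum_id_iy_i\le Q$, and loaded flow can always be transferred to the parallel empty link. Hence $0\le s\le Q$, and one unit of capacity is worth at most $d$.

Replace $X_i$ by $\tilde X_i=\min\{M,\max\{X_i,\varepsilon M/n\}\}$. No link carries more than $M$ vehicles, so

$$0\le E[s(\tilde X)]-E[s(X)]\le\varepsilon Q.$$

Define $h$ and $S$ from $\tilde X$, and let $h_i$ be the value of $h$ when the $i$th capacity is set to zero. If $y$ is an optimal flow, then $0\le h-h_i\le d_iy_i$, and so $\sum_i|h-h_i|\le Q$. By (11),

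$$S'(t)\le Q\,E\|Z\|_\infty\le Q\sqrt{2\ln(2n)}.$$

Apply Lemma 2.2 to $\tilde X$, with $\kappa=n/\varepsilon$ and $\eta=\varepsilon/\sqrt{2\ln(2n)}$. The sum $\hat S=\sum_kp_ks(v^k)$ then satisfies $S(0)-2\varepsilon Q\le\hat S\le S(0)$. Therefore

$$f(0)-\hat S-2\varepsilon MTd\ \le\ E[f(X)]\ \le\ f(0)-\hat S+\varepsilon MTd .$$

The bounds differ by $3\varepsilon d$ per vehicle per period. Because $\kappa$ enters Lemma 2.2 only through its logarithm, $\ln N=\tilde O(\Lambda^{11}\varepsilon^{-8})$, whatever the fleet size, the costs and the demand distributions. The same scenarios serve for every initial placement of the fleet.

## 4 Conclusion

Convex marginal return functions are a property of special sets of links, whereas bounded cross returns hold for any set of links in any network. For independent capacities with increasing failure rate, or with excesses over $\ell$ varying within a fixed ratio, this gives guaranteed bounds of any fixed accuracy from quasi-polynomially many network problems. It gives an additive guarantee for two-stage vehicle allocation with arbitrary independent demands.

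The result is asymptotic. With the constants proved here, $N$ falls below $2^n$ only for extremely large $n$, and we do not know whether polynomially many evaluations suffice. We also do not obtain (1) on arbitrary networks when the capacities have atoms at $\ell$, because the shift in Lemma 2.2 may then cross a sharp threshold. That case contains two-terminal reliability, for which Feng, Fu and Guo [7] give a randomized approximation scheme.

## References

[1] M. Adamczyk, R. Ueltzen and J. Vondrák, "Optimal Universal Sets for Submodular Functions", arXiv:2611.23637 (2026).

[2] J. R. Birge and S. W. Wallace, "A Separable Piecewise Linear Upper Bound for Stochastic Linear Programs", *SIAM Journal on Control and Optimization* **26** 725-739 (1988).

[3] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, Oxford, 2013.

[4] S. Chatterjee, "An Error Bound in the Sudakov-Fernique Inequality", arXiv:math/0510424 (2005).

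[5] E. Chattopadhyay, P. Hatami, S. Lovett and A. Tal, "Pseudorandom Generators from the Second Fourier Level and Applications to AC0 with Parity Gates", *Innovations in Theoretical Computer Science* (2019).

[6] C. J. Donohue and J. R. Birge, "An Upper Bound on the Expected Value of a Non-Increasing Convex Function with Convex Marginal Return Functions", Technical Report 95-6, Department of Industrial and Operations Engineering, University of Michigan (1995).

[7] W. Feng, Y. Fu and H. Guo, "Approximating Two-Terminal Network Reliability", arXiv:2608.02523 (2026).

[8] D. Gale and T. Politof, "Substitutes and Complements in Network Flow Problems", *Discrete Applied Mathematics* **3** 175-186 (1981).

[9] O. Gurel-Gurevich, A. Nachmias and S. Sachdeva, "A Tight Bound on Localization of Electrical Flows", preprint (2026).

[10] T. E. Harris, "A Lower Bound for the Critical Probability in a Certain Percolation Process", *Proceedings of the Cambridge Philosophical Society* **56** 13-20 (1960).

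[11] A. Hinrichs, E. Novak and H. Woźniakowski, "The Curse of Dimensionality for Monotone and Convex Functions of Many Variables", arXiv:1011.3680 (2010).

[12] C. C. Huang, W. T. Ziemba and A. Ben-Tal, "Bounds on the Expectation of a Convex Function of a Random Variable: With Applications to Stochastic Programming", *Operations Research* **25** 315-325 (1977).

[13] A. Madansky, "Bounds on the Expectation of a Convex Function of a Multivariate Random Variable", *Annals of Mathematical Statistics* **30** 743-746 (1959).

[14] R. Meka, "A Polynomial Time Approximation Scheme for Computing the Supremum of Gaussian Processes", *Annals of Applied Probability* **25** 465-476 (2015).

[15] B. S. Narum, F. Maggioni and S. W. Wallace, "On the Safe Side of Stochastic Programming: Bounds and Approximations", *International Transactions in Operational Research*, doi:10.1111/itor.13317 (2023).

[16] A. Schild, S. Rao and N. Srivastava, "Localization of Electrical Flows", *ACM-SIAM Symposium on Discrete Algorithms* (2018), arXiv:1708.01632.

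[17] S. W. Wallace, "A Piecewise Linear Upper Bound on the Network Recourse Function", *Mathematical Programming* **38** 133-146 (1987).
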